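# The Number of Branch-and-Bound Trees Needed for Sensitivity Analysis of Random Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Deza, Badilla and Dey bound the value of a perturbed integer program by reusing a branch-and-bound tree built offline, and they ask how to choose a small set of trees that serves a whole family of perturbations. We determine how many trees are needed for the binary knapsack problem with $n$ uniformly random items and a random capacity. With high probability, such an instance has a tree of its own with at most $n^{2+o(1)}$ nodes.

Suppose that the profits, the weights, or both are perturbed, each coefficient changing with probability $S$ by a uniform relative amount of at most $\rho\le10\%$. For constant $S$ and $\rho$, closing a fraction $\theta$ of the integrality gap with variable-branching trees of size at most $\exp(n^{1-\varepsilon})$ takes $\exp(n^{\sqrt\theta\pm o(1)})$ trees. We also determine the exponent when $S$ and $\rho$ shrink with $n$. The upper bound uses only stored multipliers. The lower bound allows every leaf LP to be re-solved and, when the profits are perturbed, it allows arbitrary cuts computed from the perturbed constraints, counted in the tree size.

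These bounds use no primal cutoff. If iterated variable fixing with the exact cutoff is allowed, then for constant $S$ and $\rho$ and trees without cuts, the required number of trees falls to $\exp(\Theta(\ln^3 n))$, which is still superpolynomial.

**Keywords:** Sensitivity Analysis · Branch-and-Bound · Random Knapsack Problems · Lower Bounds

## 1 Introduction

When an integer program is solved many times with slightly different data, it is natural to prepare its dual bounds in advance. Deza, Badilla and Dey [8] do this in two phases. Offline, they store the branch-and-bound tree of a nominal instance with a Lagrange multiplier vector at each node. Online, they evaluate the stored multipliers on the perturbed data. The resulting bound is valid under changes to the objective, the constraint matrix and the right-hand side.

They identify two sources of error, the reused multipliers and the reused tree. Among their proposed improvements are cuts, larger trees and multiple trees, and they pose the selection of a small, strong set of trees as a key question.

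We study how much these improvements can achieve on a problem for which branch-and-bound itself works well. Let $(a',b',c')=(a,b,c)+\Delta$ be the perturbed data of a random knapsack problem,
$$
z(\Delta)=\max\{c'^\top x:\ a'^\top x\le b',\ x\in\{0,1\}^n\}.
$$
Let $z_{LP}(\Delta)$ be the value of its LP relaxation, and let $\Gamma(\Delta)=z_{LP}(\Delta)-z(\Delta)$ be its integrality gap. Since we maximize, dual bounds are upper bounds. A dual bound *closes a fraction $\theta$ of the gap* if it is at most $z_{LP}(\Delta)-\theta\,\Gamma(\Delta)$.

This measure isolates what the trees add to the root relaxation. Here $\Gamma$ has order $\ln^2n/n$, so our results do not conflict with the small relative errors reported in [8].

**Related papers.** Tree reuse goes back to Schrage and Wolsey [16], who treated right-hand-side changes. Becu et al. [2] and Kelley et al. [13] reuse the multipliers that generate cuts. The experiments in [13] also show reused disjunctions closing less of the gap than fresh ones.

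Random knapsack problems are classically analyzed through their *core*, the items of small reduced cost [1, 3]. Lueker [14] and Goldberg and Marchetti-Spaccamela [12] found the order of the integrality gap, and Dyer and Frieze [9] extended the upper bound to several constraints. Dey, Dubey and Molinaro [7] deduced that branch-and-bound trees have polynomial size. Section 3 builds on these ideas.

Lower bounds on tree size, such as those of Chvátal [6] and of Cheng and Basu [5], exhibit individual formulations that are hard. Closer to our question are lower bounds for formulations chosen before the objective is known. Faenza and Sanità [10] construct knapsack polytopes whose approximation needs superpolynomially many inequalities in the original space, although one branching step makes their examples easy. Cevallos et al. [4] prove lower bounds for mixed-integer extended formulations of specially constructed knapsack polytopes. We are not aware of an earlier lower bound for collections of trees on random instances under small random perturbations.

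**Main Contributions.** Let $S$ be the sparsity and $\rho$ the magnitude of the perturbation, as defined in Section 2, and put
$$
D_\theta:=S\cdot\min\{n^{\sqrt\theta},\ \rho n\},\qquad\text{so that }D_1=S\rho n .
$$

1. *A lower bound.* Suppose $D_\theta\ge n^\varepsilon$. Then $\exp(n^{-\varepsilon}D_\theta)$ trees, each of size up to $\exp(n^{-\varepsilon}D_1)$, fail to close a fraction $\theta$ of the gap, even with exact leaf LPs. When the objective is perturbed, this remains true for trees with arbitrary cuts (Theorem 1, part 1).
2. *A matching construction.* A collection of $\exp(n^{\varepsilon}D_\theta+O(\ln^3n))$ trees of quasi-polynomial size closes a fraction $\theta$ using only the stored-multiplier bound of [8] (Theorem 1, part 2).
3. *The effect of variable fixing.* For constant $S$ and $\rho$, trees without cuts of size at most $\exp(n^{1-\varepsilon})$, and the exact primal cutoff, the fixing procedures of [8] reduce the required number of trees to $\exp(\Theta(\ln^3n))$ (Theorem 2).

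Section 2 states the model and the main theorem. Section 3 describes a single perturbed instance. Sections 4 and 5 prove the lower and upper bounds, Section 6 treats variable fixing, and Section 7 concludes.

## 2 Offline forests for random knapsack problems

### 2.1 Instances and perturbations

The nominal weights $a_i$ and profits $c_i$ are uniform on $[0,1]$, and the capacity $b$ is uniform on $[0.3n,0.4n]$. All are independent.

Let $S\in[0,1]$ and $\rho\in(0,0.1]$, both of which may depend on $n$. A *factor* is a random variable that equals $0$ with probability $1-S$ and is otherwise uniform on $[-\rho,\rho]$. We set
$$
c_i'=(1+\xi_i)c_i,\qquad a_i'=(1+\zeta_i)a_i,\qquad b'=(1+\omega)b .
$$
At least one of the vectors $\xi,\zeta$ consists of independent factors. The other consists of further independent factors or is zero. The variable $\omega$ has any distribution on $[-0.1,0.1]$ and may be zero. The nominal data, $\xi$, $\zeta$ and $\omega$ are mutually independent. This is the multi-parameter model of [8], except that coefficients are selected independently.

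We write *whp* for "with probability $1-o(1)$ over the instance and the perturbation". We take $n$ large and usually omit the argument $\Delta$.

### 2.2 Dual bounds from a forest

A *forest* $\mathcal F$ is a finite set of trees that branch on variables. Each node $v$ has a box $B_v\subseteq[0,1]^n$, defined by its branching decisions, and a multiplier $\lambda^v\ge0$. Write $\mathbb L(\mathcal T)$ for the leaves of a tree $\mathcal T$, and define
$$
\mathcal L^v(\mu)=\max_{x\in B_v}\{c'^\top x+\mu(b'-a'^\top x)\},\qquad z^v_{LP}=\max\{c'^\top x: x\in B_v,\ a'^\top x\le b'\}.
$$
The forest gives two bounds:
$$
f_{\mathcal F}=\min_{\mathcal T\in\mathcal F}\ \max_{v\in\mathbb L(\mathcal T)}\mathcal L^v(\lambda^v),\qquad g_{\mathcal F}=\min_{\mathcal T\in\mathcal F}\ \max_{v\in\mathbb L(\mathcal T)}z^v_{LP}.
$$
We have $z\le g_{\mathcal F}\le f_{\mathcal F}$. The subtree-selection bound of [8, 16] lies between $g_{\mathcal F}$ and $f_{\mathcal F}$. So does any bound obtained by storing additional multipliers at the nodes.

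A *cut at $v$* is any linear inequality satisfied by all binary $x\in B_v$ with $a'^\top x\le b'$. In a forest with cuts, the LP of a leaf includes the cuts at that leaf and at its ancestors. The *size* of a tree is its number of nodes plus its number of cuts. Forests have no cuts unless we say otherwise.

### 2.3 Number of trees versus gap closed

**Theorem 1.** *Fix $\theta\in(0,1]$ and $\varepsilon>0$.*

1. *Suppose $D_\theta\ge n^\varepsilon$. Let $\mathcal F$ be determined by the nominal data and have at most $\exp(n^{-\varepsilon}D_\theta)$ trees, each of size at most $\exp(n^{-\varepsilon}D_1)$. Then whp*
$$g_{\mathcal F}>z_{LP}-\theta\Gamma .$$
*If the objective is perturbed, the same holds when $\mathcal F$ may also depend on $(a',b')$ and contain cuts.*

2. *There is a forest determined by the nominal data, with at most $\exp(n^{\varepsilon}D_\theta+O(\ln^3n))$ trees of size $\exp(O(\ln^2n))$, such that whp*
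$$f_{\mathcal F}\le z_{LP}-\theta\Gamma .$$

For constant $S$ and $\rho$ we have $D_\theta=\Theta(n^{\sqrt\theta})$, which gives the following.

**Corollary 1.** *Fix $S,\rho>0$ and $\gamma,\varepsilon\in(0,1)$. Consider forests determined by the nominal data with at most $\exp(n^\gamma)$ trees of size at most $\exp(n^{1-\varepsilon})$. For every fixed $\theta<\gamma^2$, some such forest closes a fraction $\theta$ of the gap whp. For every fixed $\theta>\gamma^2$, each such forest fails to do so whp.*

In particular, polynomially many trees of this size close a vanishing fraction of the gap. Some limit on size is necessary, because the complete enumeration tree has $g_{\mathcal F}=z$.

**Remark 1.** The cuts in part 1 include those of [2, 13], which are recomputed from the perturbed constraints. The condition on the objective is needed for cuts of this generality. If $c'=c$, then $c^\top x\le z(\Delta)$ is itself a cut determined by the nominal data and $(a',b')$.

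The exponent $\sqrt\theta$ arises as follows. About $n^{\sqrt\theta}$ binary points have total reduced cost below $\theta\Gamma$, so one of them leaves only about $n^{-\sqrt\theta}$ of the capacity unused. An LP can fill this space at negligible cost with a fraction of any one of roughly $n^{\sqrt\theta}$ items. The leaf containing the point must therefore fix all of these items, and the perturbation makes them hard to predict.

## 3 Structure of a perturbed instance

The *break item* is the first item that does not fit when items are packed in decreasing order of $c_i'/a_i'$. Its ratio $\lambda$ is an optimal LP multiplier. Define
$$
d_i(\mu)=c_i'-\mu a_i',\qquad x_i(\mu)=\mathbf 1\{d_i(\mu)>0\},\qquad x^0=x(\lambda),\qquad r_i=|d_i(\lambda)|.
$$
For $x\in[0,1]^n$, let $r(x)=\sum_ir_i|x_i-x_i^0|$ be its total reduced cost, and let $s(x)=b'-a'^\top x$ be its slack. Since $z_{LP}=\lambda b'+\sum_i\max\{d_i(\lambda),0\}$, we have the standard identity
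$$
c'^\top x=z_{LP}-r(x)-\lambda s(x).\tag{1}
$$

The density of $c_i'$ is constant on $[0,0.9]$ and is nowhere larger. Its value there is $\varphi=\mathbb E[1/(1+\xi_i)]\in[1,1.01]$. The density of $a_i'$ has the same properties, with $\zeta_i$ in place of $\xi_i$. Both variables are at most $1.1$. Define the scale $G$ and the *core* $C$ by
$$
G=\frac{3\ln^2n}{2\pi^2\varphi n},\qquad C=\{i:r_i\le3G\}.
$$

The exponent in Theorem 1 depends on constant factors in the usual core estimates, so we need them in the following form.

**Proposition 1.** *Fix $\gamma,\delta>0$. The following hold whp.*

*(a) $\lambda\in[0.15,0.75]$, $|C|\le\ln^2n$, and only the break item has $r_i\le2n^{-3}$.*

*(b) At most $n^{\gamma+\delta}$ binary points satisfy $r(x)\le\gamma^2G$, and each of them has $|s(x)|\ge n^{-\gamma-\delta}$.*

*(c) Some binary point satisfies $r(x)\le(\gamma^2+\delta)G$ and $n^{-\gamma}\le s(x)\le2n^{-\gamma}$.*

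*(d) $|\Gamma/G-1|\le\delta$.*

**Remark 2.** By [7, Theorem 3], best-bound branch-and-bound creates at most $2nN+1$ nodes, where $N$ counts the binary points with $r(x)\le\Gamma$. By (b) and (d), a tree built for the perturbed instance has at most $n^{2+o(1)}$ nodes whp.

The rest of this section proves Proposition 1.

### 3.1 Decoupling the break item

For $0\le\mu\le0.8$, the weight $a'^\top x(\mu)$ is a sum of independent bounded terms. Its mean is $n(\frac12-\varphi\mu\,\mathbb E[a_i'^2])$, and $3\varphi\,\mathbb E[a_i'^2]\in[1,1.01]$. The mean exceeds $0.449n$ at $\mu=0.15$ and is at most $0.25n$ at $\mu=0.75$. Since $b'\in[0.27n,0.44n]$, whp the break item exists and $\lambda\in[0.15,0.75]$.

Put $s_0=s(x^0)\in[0,1.1]$. In the *decoupled model*, the break item, the other $n-1$ items and $s_0$ are independent. Each item has the law of $(a_1',c_1')$, and $s_0$ is uniform on $[0,1.1]$.

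The capacity $b'$ is independent of the items and has density at most $12/n$. So, given the items, the probability that $j$ is the break item and $s_0\in J$ is at most $12|J|/n$, where $|J|$ is Lebesgue measure. Summing over $j$, the true law of the triple (break item, other items, $s_0$) is at most $14$ times its decoupled law. It therefore suffices to prove (a)–(c) in the decoupled model, uniformly over a fixed break item with $\lambda\in[0.15,0.75]$.

For any other item, let $w_i=(1-2x_i^0)a_i'$ be the change in weight caused by flipping it. For a set $F$ of items, write $r(F)$ and $w(F)$ for the sums over $F$.

For $0<u\le0.02$, the density of $d_i(\lambda)$ equals $\varphi$ at $u$ and $\varphi\,\mathbb P(a_i'\ge u/\lambda)$ at $-u$. Given $r_i=u$, the density of $w_i$ at $w$ is proportional to the density of $a_i'$ at $|w|$, except that it vanishes on $(0,u/\lambda)$. Consequently:

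- **(P1)** The density of $r_i$ is at most $2\varphi$, and equals $2\varphi(1-O(u))$ at $u\le0.02$.
- **(P2)** Given $r_i=u\le0.02$, the variable $w_i$ has mean $O(u)$ and density at most $1$. Its density is at least $1/2$ where $0.2\le|w|\le0.9$.

### 3.2 Points of small reduced cost

The next lemma uses the exponential weighting familiar from the study of integer partitions [11].

**Lemma 1.** *Fix $0<\delta<\gamma$. In the decoupled model, whp at most $n^{\gamma+\delta}$ sets $F$ of non-break items have $r(F)\le\gamma^2G$, and at least $n^{\gamma-\delta}$ of these sets have $|F|\le\ln^{1.1}n$.*

*Proof.* Let $t=\pi^2\varphi n/(3\gamma\ln n)$ and $m=\frac\gamma2\ln n$, so that $t\gamma^2G=m$. Let $\psi(u)$ be any of $\ln(1+e^{-u})$, $u/(1+e^u)$ and $(1+u^2)e^{-u}$. By (P1), the sum $\sum_i\psi(tr_i)$ has mean
$$
(1+o(1))\,\frac{2\varphi n}{t}\int_0^\infty\psi(u)\,du
$$
and variance $O(\ln n)$. The first two functions have integral $\pi^2/12$. With $Z=\prod_i(1+e^{-tr_i})$, Chebyshev's inequality gives whp
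$$
\ln Z=(1+o(1))m,\qquad\sum_i\frac{tr_i}{1+e^{tr_i}}=(1+o(1))m,\qquad\sum_i(1+t^2r_i^2)e^{-tr_i}=O(\ln n).
$$
Since $Z=\sum_Fe^{-tr(F)}$, at most $e^mZ=n^{\gamma+o(1)}$ sets have $tr(F)\le m$.

For the lower bound, draw $F$ with probability $e^{-tr(F)}/Z$. Items are then included independently, with probabilities $1/(1+e^{tr_i})$. By the last display, $tr(F)$ has mean $(1+o(1))m$ and variance $O(\ln n)$, and $|F|$ has mean $O(\ln n)$.

With probability at least $1/2$, therefore, $tr(F)=(1+o(1))m$ and $|F|\le\ln^{1.1}n$. Each such set has probability $n^{-\gamma+o(1)}$, so there are at least $n^{\gamma-o(1)}$ of them. Applying this argument with $\gamma-\delta/2$ in place of $\gamma$ completes the proof. ∎

*Proof of Proposition 1.* We prove (a)–(c) in the decoupled model.

(a) By (P1), the number of non-break items in $C$ is binomial with mean at most $6\varphi nG=(9/\pi^2)\ln^2n$. Hence $|C|\le\ln^2n$ whp. The last assertion fails with probability $O(n^{-2})$.

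(b) By Lemma 1, whp there are at most $2n^{\gamma+\delta/2}$ such points, where the factor $2$ accounts for the break item. These points and the differences $s(x)-s_0$ are independent of $s_0$. So one of them has $|s(x)|<n^{-\gamma-\delta}$ with probability $O(n^{-\delta/2})$.

(c) Put $\eta=n^{-\gamma}$ and $N=\lceil1/\eta\rceil$. Reserve the $2\lceil\ln^{0.9}n\rceil$ non-break items with the smallest $r_i$, and divide them into equal pools $P_1$ and $P_2$. By (P1), whp
$$r(P_1\cup P_2)=O(\ln^{1.8}n/n)=o(G).$$

Apply Lemma 1 with parameter $(\gamma^2+\delta/2)^{1/2}$. Deleting the reserved items from the resulting sets reduces their number by a factor of at most $2^{|P_1\cup P_2|}=n^{o(1)}$. We obtain $N$ distinct sets $F$ that avoid the pools and satisfy
$$r(F)\le(\gamma^2+\delta/2)G,\qquad|F|\le\ln^{1.1}n.$$
These choices depend only on the $r_i$, on which we now condition.

By (P2), two of the sums $w(F)$ are within $\eta$ of each other with probability at most $2\eta$. The expected number of such pairs is at most $2N$, so whp there are at most $N\ln^{0.1}n$ of them. Each $w(F)$ has mean $o(1)$ and variance $O(\ln^{1.1}n)$. Hence whp at least $N/2$ of the sums have absolute value at most $\ln^{0.6}n$.

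By Turán's theorem, $\Omega(N/\ln^{0.1}n)$ of these sums are pairwise more than $\eta$ apart. Among them, $\Omega(N/\ln^{0.7}n)$ lie in a single interval $[y,y+0.1]$ with $|y|\le\ln^{0.6}n$. Taking the union over those sums, the set
$$
A=\bigcup_F\,[w(F)+\eta,\ w(F)+2\eta]\subseteq[y,y+0.2]
$$
has measure $\Omega(\ln^{-0.7}n)$.

By (P2), whp $P_1$ contains $\Omega(\ln^{0.9}n)$ items with $w_i\in[0.2,0.5]$ and $\Omega(\ln^{0.9}n)$ items with $-w_i\in[0.2,0.5]$. Adding items of the appropriate sign one at a time gives $Q\subseteq P_1$ with $s_0-w(Q)-y\in[0.4,0.9]$.

The set $s_0-w(Q)-A$ then lies in $[0.2,0.9]$. By (P2), it contains $w_i$ for some $i\in P_2$, except with probability $\exp(-\Omega(\ln^{0.2}n))$. For the corresponding $F$, flipping the items of $F\cup Q\cup\{i\}$ in $x^0$ gives the required point.

(d) By (1), $\Gamma$ is the minimum of $r(x)+\lambda s(x)$ over binary $x$ with $s(x)\ge0$. Let $\delta<1/2$. Part (c) with $\gamma=1$ gives $\Gamma\le(1+\delta)G+2/n$. Part (b) with $\gamma=1-2\delta$ gives $\Gamma\ge\min\{(1-2\delta)^2G,\ 0.15n^{\delta-1}\}$. Since $\delta$ is arbitrary, (d) follows. ∎

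Let $\Lambda$ be the set of multiples of $n^{-3}$ in $[0.1,0.8]$, and let $\bar\mu\in\Lambda$ be nearest to $\lambda$. By (a), whp
$$
|d_i(\bar\mu)-d_i(\lambda)|\le1.1n^{-3}\ \text{ for all }i,\qquad x_i(\bar\mu)=x_i^0\ \text{ for all non-break items }i.\tag{2}
$$

## 4 Lower bound

This section proves part 1 of Theorem 1, so we assume $D_1\ge D_\theta\ge n^\varepsilon$. We first identify items whose role the forest cannot predict. We then show that the trees leave one of them free, and that the cuts do not remove the resulting fractional point.

### 4.1 Uncertain items

If the objective is perturbed, call the factors $\xi_i$ *hidden* and put $a^\circ=a'$. Otherwise, call the factors $\zeta_i$ hidden and put $a^\circ=a$. The *known data* are the nominal data, $\omega$ and the factors that are not hidden. In every case covered by the theorem, the forest is a function of the known data.

For $\mu\in\Lambda$, define the set of *uncertain items*
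$$
U(\mu)=\{i:\ 0.5\le a_i^\circ\le0.9,\ \ |c_i-\mu a_i^\circ|\le\rho/50\}.
$$
This set is determined by the known data, and each of its items has $a_i'\ge0.45$. Items belong to it independently with probability at least $0.016\rho$. By the Chernoff bound, whp
$$
|U(\mu)|\ge\rho n/100\qquad\text{for all }\mu\in\Lambda.\tag{3}
$$
We assume (3) from now on. Given the set $U(\mu)$, its weights $a_i^\circ$ are independent and uniform on $[0.5,0.9]$.

For $i\in U(\mu)$, the value $d_i(\mu)$ equals $c_i-\mu a_i^\circ$ plus a multiple of the hidden factor. The coefficient is $c_i$ or $-\mu a_i$, and its absolute value lies in $[0.04,1]$. So, given the known data, every interval $J\subseteq[-\rho/50,\rho/50]$ satisfies
$$
\frac{S|J|}{2\rho}\le\mathbb P\big(\text{the hidden factor of }i\text{ is nonzero and }d_i(\mu)\in J\big)\le\frac{13S|J|}{\rho}.\tag{4}
$$
In particular, $x_i(\mu)$ takes each of the values $0$ and $1$ with probability at least $S/100$. Different items are independent given the known data.

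### 4.2 Branching

Choose $0<\gamma<\gamma_1<\sqrt\theta$ with $\gamma\ge\sqrt\theta-\varepsilon/2$, and put $h=\min\{n^{\gamma-1},\rho\}/100$. Then
$$
Snh\ge n^{-\varepsilon/2}D_\theta/100\ge n^{\varepsilon/2}/100.\tag{5}
$$
In particular, $h/G\to\infty$.

**Lemma 2.** *Whp the following holds for every $\mu\in\Lambda$, every tree of $\mathcal F$, and every binary $x$ that differs from $x(\mu)$ in at most $\ln^2n$ coordinates. The leaf containing $x$ leaves free some $j\in U(\mu)$ with $d_j(\mu)\in[-2h,-h]$.*

*Proof.* Condition on the known data. Fix $\mu$, a tree, and the set of coordinates in which $x$ differs from $x(\mu)$. For a leaf $v$, let $A_v$ be the event $x\in B_v$. These events partition the probability space, and $A_v$ depends only on the hidden factors of the items fixed at $v$.

If $v$ fixes at least half of $U(\mu)$, then (3) and (4) give
$$
\mathbb P(A_v)\le(1-S/100)^{|U(\mu)|/2}=e^{-\Omega(D_1)}.
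$$
The tree has at most $\exp(n^{-\varepsilon}D_1)$ leaves, so all such leaves together have probability $e^{-\Omega(D_1)}$.

For any other leaf, the free items are independent of $A_v$. Given $A_v$, the probability that no suitable $j$ exists is at most
$$
\big(1-Sh/(2\rho)\big)^{|U(\mu)|/2}=e^{-\Omega(Snh)}.
$$

Since $D_1\ge Snh$, the total failure probability is $e^{-\Omega(Snh)}$. There are at most $\exp(n^{-\varepsilon}D_\theta+O(\ln^3n))$ choices of $\mu$, the tree and the coordinate set. By (5), a union bound completes the proof. ∎

### 4.3 Cuts

Let $k=\lceil\ln^2n\rceil$. A *dense block* is a set of $k$ items with weights $a_i^\circ\in[0.5,0.9]$ such that every number in $[k/4,k/2]$ is within $n^{-2}/2$ of a subset sum of these weights.

We use the following special case of a result of Lueker [15, Corollary 3.3]. For $k$ independent uniform variables on $[0.5,0.9]$, the largest distance from a point of $[k/4,k/2]$ to the nearest subset sum has expectation $e^{-\Omega(k)}$. By Markov's inequality, $k$ such weights form a dense block except with probability $e^{-\Omega(\ln^2n)}$.

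The next lemma is deterministic. It assigns a binary point to each cut, and shows that the cut can remove the fractional points we need only near that binary point.

**Lemma 3.** *Suppose $a^\circ=a'$. For each cut $\pi^\top x\le\pi_0$ at a node $v$, there is a binary vector $p$, determined by $\pi$, $B_v$, $a'$ and $b'$, with the following property.*

*Let $\hat x\in B_v$ be binary with $0\le s(\hat x)\le1$. Let $y\in B_v$ be obtained by increasing one coordinate $j$ of $\hat x$, with $s(y)=n^{-2}$. If $\{i:\hat x_i\ne p_i\}$ contains ten disjoint dense blocks, then $\pi^\top y\le\pi_0$.*

*Proof.* We may assume that $B_v$ contains a feasible point. Take an optimal vertex of
$$\max\{\pi^\top x:x\in B_v,\ a'^\top x\le b'\}$$
and an optimal multiplier $\nu\ge0$. The vertex has at most one fractional coordinate. Round it down to obtain $p$.

Then $p\in B_v$ is feasible, and by complementary slackness it maximizes $(\pi-\nu a')^\top x$ over $B_v$. If $\nu=0$, then $\pi^\top y\le\pi^\top p\le\pi_0$. So assume $\nu>0$, in which case $0\le s(p)\le1.1$.

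Let $\tilde x$ be $\hat x$ with coordinate $j$ set to $p_j$, so that $|s(\tilde x)|\le1.1$. The set $R=\{i:\tilde x_i\ne p_i\}$ contains nine disjoint dense blocks. Its total weight $W$ is therefore at least $9k/2$.

Consider any binary $x$ that agrees with $p$ outside $R$. It lies in $B_v$, and each coordinate $x_i$ equals $p_i$ or $y_i$. Since $p$ maximizes $(\pi-\nu a')^\top x$ coordinate by coordinate,
$$
(\pi-\nu a')^\top x\ge(\pi-\nu a')^\top y.\tag{6}
$$

We now choose such an $x$ with $0\le s(x)\le n^{-2}$. Start with $x=0$ on $R$, and let $\tau$ be its slack. Since $s(p)+s(\tilde x)=2\tau-W$, we have $|\tau-W/2|\le1.1$.

Set aside one dense block in $R$, and add the other items of $R$ one at a time. The slack starts at or above $9k/4-1.1$. It falls in steps of at most $1.1$, and after all these items it would be at most $1.1-9k/4+0.9k<0$. We can therefore stop when $s(x)-n^{-2}/2\in[k/4,k/2]$. Adding a suitable subset of the reserved block then gives $0\le s(x)\le n^{-2}$.

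This $x$ is feasible and has $a'^\top x\ge a'^\top y$. By (6), $\pi^\top y\le\pi^\top x\le\pi_0$. ∎

**Lemma 4.** *Let $\mathcal P$ be a set of at most $\exp(2n^{-\varepsilon}D_1)$ binary vectors determined by the known data. Whp, for all $\mu\in\Lambda$ and $p\in\mathcal P$, the set $\{i:x_i(\mu)\ne p_i\}$ contains $2k$ disjoint dense blocks.*

*Proof.* Put $q=S/100$. Divide $U(\mu)$, in index order, into groups of size $\lceil2k/q\rceil$, discarding the remainder. By (3), there are $M=\Omega(D_1/k)$ groups.

For one group, consider keeping each item independently with probability $q$. Let $\beta$ be the probability, given the known data, that the kept items contain no dense block. At least $k$ items are kept except with probability $e^{-k/4}$. Averaging over the weights and applying Lueker's result to the first $k$ kept items gives
$$\mathbb E[\beta\mid U(\mu)]=e^{-\Omega(\ln^2n)}.$$
There are at most $n^4$ groups over all $\mu$. By Markov's inequality, whp every group has $\beta\le1/16$.

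Condition on such known data, and fix $\mu$ and $p$. By (4), the items of $U(\mu)$ satisfy $x_i(\mu)\ne p_i$ independently, each with probability at least $q$. So the groups independently contain a dense block of such items, each with probability at least $15/16$.

Fewer than $M/2$ groups do so with probability at most $2^M16^{-M/2}=2^{-M}$. Finally, $M/2\ge2k$ and $|\Lambda||\mathcal P|\,2^{-\Omega(D_1/k)}=o(1)$, because $D_1\ge n^\varepsilon$. ∎

### 4.4 Proof of Theorem 1, part 1

By Proposition 1(c), whp there is a binary point $\hat x$ with
$$
r(\hat x)\le\theta_1G,\qquad n^{-\gamma_1}\le s(\hat x)\le2n^{-\gamma_1},
$$
where $\theta_1$ is a constant with $\gamma_1^2<\theta_1<\theta$. By (2), it differs from $x(\bar\mu)$ only on $C$, and hence in at most $\ln^2n$ coordinates.

Take any tree of $\mathcal F$, and let $v$ be the leaf containing $\hat x$. Lemma 2 gives a free item $j\in U(\bar\mu)$ with $d_j(\bar\mu)\in[-2h,-h]$. By (2), $h/2\le r_j\le3h$. Thus $j\notin C$ and $\hat x_j=0$.

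Increase coordinate $j$ until the slack equals $n^{-2}$, and call the resulting point $y$. Since $a_j'\ge0.45$, we have $y_j\le5n^{-\gamma_1}$, so $y\in B_v$. By (1) and Proposition 1(d),
$$
z_{LP}-c'^\top y\le\theta_1G+15hn^{-\gamma_1}+n^{-2}=\theta_1G+o(1/n)<\theta\Gamma .
$$
This proves the claim for forests without cuts.

Now suppose that the objective is perturbed and $\mathcal F$ has cuts. Let $\mathcal P$ consist of the vectors that Lemma 3 assigns to all cuts of $\mathcal F$. This set satisfies the hypotheses of Lemma 4.

For each $p\in\mathcal P$, at most $k$ of the $2k$ blocks given by Lemma 4 at $\bar\mu$ meet $C$. So $\hat x$ and $p$ differ on at least ten disjoint dense blocks. By Lemma 3, $y$ satisfies every cut at $v$ and at its ancestors. The same bound on the leaf LP follows. ∎

## 5 A matching forest

The construction enumerates short descriptions of the perturbed instance and builds one tree for each description.

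*Proof of Theorem 1, part 2.* We first choose a width $h$ and, for each $\mu\in\Lambda$, two multipliers $\mu^-$ and $\mu^+$.

- If $\theta<1$, fix $\gamma$ with $\sqrt\theta<\gamma<\min\{1,\sqrt\theta+\varepsilon/2\}$. Put $h=n^{\gamma-1}$ and $\mu^\pm=\mu\pm h/2$.
- If $\theta=1$, put $h=2$, $\mu^-=0$ and $\mu^+=n^2$.

Define a word $u(\mu)\in\{0,1,*\}^n$ by $u_i(\mu)=x_i(\mu)$ if $|d_i(\mu)|\le h$, and $u_i(\mu)=*$ otherwise. Let $u^0(\mu)$ be the same word computed from the nominal data.

The two words can differ at $i$ only if item $i$ has a nonzero factor, which has probability at most $2S$. Given the factors, a difference requires both of the following:

- The value $c_i-\mu a_i$ is within $2\rho$ of $\{-h,0,h\}$. This has probability $O(\rho)$.
- One of $|c_i-\mu a_i|$ and $|d_i(\mu)|$ is at most $h$. This has probability $O(h)$.

By the Chernoff bound, there is an integer $H=O(Sn\min\{h,\rho\}+\ln n)$ such that whp the words differ in at most $H$ positions for every $\mu\in\Lambda$.

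**The trees.** A *description* consists of:

- a multiplier $\mu\in\Lambda$ and a word $u$ that differs from $u^0(\mu)$ in at most $H$ positions;
- a set $\tilde C$ of at most $\ln^2n$ items;
- numbers $\tilde a_i\in[0,2]$ for $i\in\tilde C$ and $\tilde b\in[-2n,2n]$, all multiples of $n^{-6}$.

The number of descriptions is at most
$$(2n+1)^H\exp(O(\ln^3n))\le\exp(n^\varepsilon D_\theta+O(\ln^3n)).$$

The tree of a description first enumerates all assignments to $\tilde C$. Below each assignment, it branches in turn on the items $i\notin\tilde C$ with $u_i\ne*$. The child with $x_i\ne u_i$ is a *side leaf*, and branching continues at the other child. The last node on this path is an *end leaf*.

An end leaf stores $\mu^-$ if $\sum_{i\in\tilde C}\tilde a_ix_i\le\tilde b$, and stores $\mu^+$ otherwise. All other nodes store $\mu$. The tree has size $\exp(O(\ln^2n))$.

**The correct description.** Whp one description has $\mu=\bar\mu$, $u=u(\bar\mu)$ and $\tilde C=C$, with $\tilde a_i$ within $n^{-6}$ of $a_i'$ and $\tilde b$ within $n^{-6}$ of $b'-\sum_{i\notin C}a_i'x_i^0$. We bound every leaf of its tree. By (1),
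$$
\mathcal L^v(\lambda^v)=z_{LP}-\min_{x\in B_v}\{r(x)+(\lambda-\lambda^v)s(x)\}.\tag{7}
$$

At a side leaf, some item outside $C$ is fixed against $x^0$. Every point of its box has $r(x)>3G$ and $|(\lambda-\bar\mu)s(x)|=O(n^{-2})$. The leaf's bound is therefore at most $z_{LP}-2G<z$.

At an end leaf, every free item has $|d_i(\bar\mu)|>h$. For $\theta<1$, the values $d_i(\bar\mu^\pm)$ then have the same sign as $d_i(\bar\mu)$. For $\theta=1$, there are no free items. In both cases, the optimum in (7) is attained at the binary point $x\in B_v$ that agrees with $x^0$ outside $C$.

The rounded data determine the sign of $s(x)$ whenever $|s(x)|\ge n^{-5}$. In that case,
$$
(\lambda-\lambda^v)s(x)=|\lambda-\lambda^v|\,|s(x)|.\tag{8}
$$
In all cases, $(\lambda-\lambda^v)s(x)\ge-n^{-3}$.

Suppose $\theta<1$, and fix $\sqrt\theta<\gamma_1<\gamma_2<\gamma$.

- If $r(x)>\gamma_1^2G$, the minimum in (7) is at least $\gamma_1^2G-n^{-3}\ge\theta\Gamma$.
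- Otherwise, Proposition 1(b) gives $|s(x)|\ge n^{-\gamma_2}$. By (8), the minimum is at least $hn^{-\gamma_2}/3=n^{\gamma-\gamma_2-1}/3>\Gamma$.

Suppose $\theta=1$. If $r(x)>2G$, the leaf's bound is below $z$. Otherwise, Proposition 1(b) gives $|s(x)|\ge n^{-2}$, and there are two cases.

- If $s(x)>0$, the stored multiplier is $0$, and the bound is $c'^\top x\le z$.
- If $s(x)<0$, the stored multiplier is $n^2$, and (8) gives a bound of at most $z_{LP}-1/2<z$.

Every leaf therefore has bound at most $z_{LP}-\theta\Gamma$. ∎

**Remark 3.** For $\theta=1$, the construction uses $\exp(O(S\rho n\ln n+\ln^3n))$ trees. This is quasi-polynomial if only the capacity changes, or if only $O(\ln^2n)$ coefficients are expected to change. The much larger numbers in Corollary 1 come from changing many objective or matrix coefficients at once.

## 6 Variable fixing with a primal cutoff

Section 4 of [8] strengthens the bound by fixing variables against a primal cutoff. These fixings depend on the perturbed objective, so Theorem 1 does not cover them. As in the experiments of [8], we supply the exact cutoff $z$.

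For the lower bound we use an idealized procedure. Every leaf has a current box, initially $B_v$, described by a domain in $\{0,1\}$ for each variable. The following rules are applied until nothing changes. An infeasible LP has value $-\infty$.

- **(F1)** If the LP over a leaf's current box with $x_i=\sigma$ has value less than $z$, delete $\sigma$ from the domain of $x_i$ at that leaf.
- **(F2)** If $\sigma$ is absent from the domain of $x_i$ at every leaf of one tree, delete it at all leaves of all trees.

Let $\hat g_{\mathcal F}$ be the bound $g_{\mathcal F}$ computed with the final boxes.

This procedure is at least as strong as the iterated fixing, constraint propagation and node implications of [8]. Each local deduction there follows from an LP bound or from LP infeasibility at a node, so (F1) makes the same deduction at every leaf below that node. A deduction passed upward from both children already holds at all those leaves.

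**Theorem 2.** *Fix $S,\rho>0$, $\theta\in(0,1]$ and $\varepsilon\in(0,1)$.*

1. *There is a constant $\alpha>0$ with the following property. If $\mathcal F$ is determined by the nominal data and has at most $\exp(\alpha\ln^3n)$ trees without cuts, each of size at most $\exp(n^{1-\varepsilon})$, then whp $\hat g_{\mathcal F}>z_{LP}-\theta\Gamma$.*
2. *There is a forest of $\exp(O(\ln^3n))$ trees of size $\exp(O(\ln^2n))$ for which whp one pass of fixing with the stored multipliers and the cutoff $z$, followed by evaluation of $f_{\mathcal F}$ on the reduced boxes, returns $z$.*

*Proof.* **Part 1.** Let $K=\{i:r_i\le\theta G/20\}$, and let $X$ be the face of $[0,1]^n$ on which all coordinates outside $K$ agree with $x^0$. The *test points* are $x^0$ and the points obtained from it by flipping one item of $K$. We will show that the rules preserve $B_v\cap X$ at every leaf $v$ containing a test point.

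*Step 1: these leaves have many free items in $K$.* We use the notation of Section 4.1. Both (3) and (4) apply, since $S$ and $\rho$ are constant. Put $h=\theta G/80$. Call $i\in U(\mu)$ *central* if its hidden factor is nonzero and $h\le|d_i(\mu)|\le2h$.

Let $\ell=\lfloor Snh/800\rfloor=\Theta(\ln^2n)$. By (3), (4) and the Chernoff bound, whp every $\mu\in\Lambda$ has at least $2\ell$ central items with each sign of $d_i(\mu)$.

Condition on the known data. Fix $\mu$, a tree and a set of at most two coordinates, and let $x$ be $x(\mu)$ with those coordinates flipped. As in Lemma 2, the probability that the leaf containing $x$ fixes at least $n^{1-\varepsilon/2}$ items of $U(\mu)$ is at most
$$
\exp(n^{1-\varepsilon})\,(1-S/100)^{n^{1-\varepsilon/2}}=e^{-\Omega(\sqrt n)}.
$$

For any other leaf $v$, condition on $x\in B_v$. This specifies $x_i(\mu)$ for the fixed items and leaves the items independent. By (4), each fixed item of $U(\mu)$ is central with probability at most $(26Sh/\rho)/(S/100)=O(G)$. The probability that at least $\ell$ of them are central is therefore at most
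$$
\big(n^{1-\varepsilon/2}\cdot O(G)\big)^\ell\le n^{-\varepsilon\ell/3}=e^{-\Omega(\ln^3n)}.
$$

For small enough $\alpha$, we can take a union bound over the $O(n^5)\exp(\alpha\ln^3n)$ choices. By (2), each test point differs from $x(\bar\mu)$ in at most two coordinates. Also by (2), the central items for $\bar\mu$ lie in $K$ and have $x_i(\bar\mu)=x_i^0$.

So whp every leaf containing a test point leaves free at least ten items of $K$ with $x_i^0=0$ and at least ten with $x_i^0=1$, all of weight at least $0.45$.

*Step 2: their LP values stay high.* Let $v$ be such a leaf, and suppose that $B_v\cap X$ meets the hyperplane $x_i=\sigma$, where $\sigma\in\{0,1\}$. Set coordinate $i$ of the test point to $\sigma$. The new point differs from $x^0$ in at most two coordinates, so its slack has absolute value at most $3.3$.

By Step 1, we can bring the slack to zero by moving at most eight other free coordinates in $K$. This gives $y\in B_v\cap X$ with $y_i=\sigma$, $s(y)=0$ and $r(y)\le10\cdot\theta G/20$. By (1),
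$$
c'^\top y\ge z_{LP}-\theta G/2>z_{LP}-\theta\Gamma\ge z.\tag{9}
$$

*Step 3: induction over the rules.* Suppose that the current box contains $B_v\cap X$ at every leaf $v$ containing a test point. By (9), rule (F1) preserves this property.

Rule (F2) preserves it as well. Every binary value that a coordinate takes on $X$ is taken by some test point, and that point remains in a leaf of every tree.

The property therefore holds at termination. Applying (9) to the leaf containing $x^0$ in each tree proves part 1.

**Part 2.** Use the descriptions of Section 5 for $\theta=1$, omitting the word $u$. There are $\exp(O(\ln^3n))$ of them. For each one, build the complete tree on $\tilde C$. Its internal nodes store $\mu$, and its leaves store $0$ or $n^2$ by the rule for end leaves.

Consider the correct description and any item $i\notin C$. By the side-leaf calculation, the root's Lagrangian bound with $x_i=1-x_i^0$ is at most $z_{LP}-2G<z$. One pass therefore fixes every variable outside $C$ to its value in $x^0$.

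Each leaf is now a single point or is empty. The end-leaf calculation bounds every remaining leaf by $z$. Fixing preserves the optimal solutions, so the resulting bound equals $z$. ∎

## 7 Conclusion

For random knapsack problems under perturbations of constant sparsity and magnitude, no polynomial-size forest of variable-branching trees closes a fixed positive fraction of the integrality gap. This is so even though a tree of polynomial size solves the perturbed instance. With $\exp(n^\gamma)$ trees, the achievable fraction is $\gamma^2$.

The stored-multiplier bound of [8] already attains this fraction. Re-solving the leaf LPs and enlarging each tree to size $\exp(n^{1-\varepsilon})$ do not raise it. Neither do cuts computed from the constraints, when the objective is perturbed. Variable fixing against the exact cutoff does help, reducing the required number of trees to $\exp(\Theta(\ln^3n))$.

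Our proofs treat one constraint, a random capacity and branching on variables. They do not cover general disjunctions, extended formulations, or new branching decisions made online. We expect the exponent $\sqrt\theta$ to persist for any fixed number of constraints, but we have not proved this. It also remains open whether stored cuts combined with variable fixing can make a polynomial-size forest sufficient.
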